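# Memory-Bounded Nyström Method: A Near-Tight Trade-off between Kernel Evaluations and Memory for Large Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A near-optimal rank-$k$ approximation of an $n\times n$ kernel matrix can be computed from about $nk/\varepsilon$ of its entries. We ask how much working memory this takes. An algorithm reads entries of a positive semi-definite matrix $K$ with unit diagonal and keeps $B$ bits between reads. It must write $F\in\mathbb R^{n\times k}$ to a write-only output so that $\|K-FF^\top\|_F^2$ is within $\varepsilon\|K\|_F^2$ of the optimum. For $n\ge k/\varepsilon$ and $\varepsilon\le c/\log^4 n$, we prove that every such algorithm, including adaptive and randomized ones, reads

$$\tilde\Omega\Big(\frac{nk}{\varepsilon}+\frac{nk^3}{\varepsilon^2(B+k^2)}\Big)$$

entries. We then present a Nyström scheme that matches this bound up to logarithmic factors, provided that $n$ exceeds a fixed power of $k/\varepsilon$ and $B$ exceeds a constant multiple of $k^2+(k/\varepsilon)\log n$.

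## 1. Introduction

Kernel methods are limited by the cost of evaluating and storing the kernel matrix. The Nyström method (Williams & Seeger, 2001) addresses both costs by working with $s\ll n$ sampled columns. Its one-shot version (Fowlkes et al., 2004) decomposes $s\times s$ matrices. The double Nyström method of Lim et al. (2015) avoids these decompositions by compressing the samples through a coefficient matrix with $s$ rows and few columns. For rank $k$, such a matrix holds at least $sk$ numbers.

This raises the question of where compression ends. A third stage, an adaptive rule or a nonlinear encoding might get by with far fewer than $sk$ numbers while still using $O(sn)$ kernel evaluations. Earlier work that bears on this question falls into two groups.

**Reducing Kernel Evaluations** Length-squared sampling (Frieze et al., 1998) finds $s=O(k/\varepsilon)$ columns whose span contains a rank-$k$ approximation with additive error $\varepsilon\|K\|_F^2$ (Deshpande et al., 2006). For positive semi-definite (PSD) matrices, this sampling can be done in sublinear time (Bhattacharjee et al., 2026). Musco & Woodruff (2017) obtained relative error for PSD matrices in sublinear time and proved that $\Omega(nk/\varepsilon)$ entries are needed. Bakshi et al. (2020) matched that bound up to logarithms. These results do not say what happens when memory is scarce.

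**Bounding Memory** Streaming lower bounds for low-rank approximation (Clarkson & Woodruff, 2009; Woodruff, 2014) restrict the order in which the input is seen. A kernel method, however, may recompute any entry at any time. With such random access, the standard tool is the method of Borodin & Cook (1982). It gives trade-offs for exact problems such as matrix multiplication and inversion (Abrahamson, 1991; Beame et al., 2024). Those proofs show that exact output values are hard to guess, which says little when every output may have constant relative error. Lower bounds for approximate eigenvectors from matrix-vector products (Simchowitz et al., 2018) use planted matrices, as we do, but do not involve memory.

To our knowledge, no published lower bound for low-rank approximation from kernel evaluations grows as the memory shrinks.

### 1.1. Our Contributions

We prove such a bound and show that it is nearly tight in a range of parameters. The error is measured relative to $\|K\|_F$, as in the experiments of Lim et al. (2015). Throughout, $K$ has unit diagonal and the output is a write-only factor $F$ with $K\approx FF^\top$.

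#### 1.1.1. A Lower Bound for Every Scheme

In Sections 3 and 4, we show that $Q$ evaluations and $B$ bits must satisfy

$$Q\,(B+k^2)=\tilde\Omega(nk^3/\varepsilon^2)$$

when $n\ge k/\varepsilon$ and $\varepsilon\le c/\log^4 n$ (Thm 2). The bound also applies to relative error, which is a stronger requirement. For $B\le k^2$, it raises the known bound $nk/\varepsilon$ to $nk/\varepsilon^2$, up to logarithms. The same proof gives a trade-off for computing leading eigenvectors to constant accuracy (Cor 1).

#### 1.1.2. A Scheme That Stores No Intersection Matrix

In Section 5, we present a Nyström scheme that never stores the sampled columns or any $s\times s$ matrix (Alg 1). For $1\le\ell\le k$, it uses $O(\ell(k/\varepsilon)\log n)$ bits. It makes $O(nk^2/(\varepsilon\ell))$ evaluations once $n$ exceeds a fixed power of $k/\varepsilon$ (Thm 3).

#### 1.1.3. The Trade-off

Where both results apply and $B\ge k^2$, they agree up to logarithms (Cor 2). Below about $k^2/\varepsilon$ bits, the number of evaluations grows in inverse proportion to the memory. This threshold is the size of an $s\times k$ coefficient matrix with $s=k/\varepsilon$. In this sense, the compression introduced by the double Nyström method cannot be continued for free.

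## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the trace norm, $\|\cdot\|_1$ for the sum of absolute entries, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The best rank-$k$ approximation of $K$ is $K_k$. The rows of $X$ indexed by $J$ form $X_J$.

We assume $n\ge3$ and set $L=\ln n$. The symbols $c,c_0,c_1,C_0,C_1,\dots$ denote positive absolute constants. A tilde hides powers of $L$.

### 2.1. Memory-Bounded Schemes

**Definition 1** *A $(Q,B)$-scheme runs for $Q$ steps and carries a state of $B$ bits from each step to the next. In one step, it uses the state to choose $(i,j)$ and receives the exact value $K_{ij}$. From the state and this value, it computes the next state and writes zero or more entries of $F\in\mathbb R^{n\times k}$. These rules are arbitrary measurable maps, which may depend on the step number and on a random string. Each entry of $F$ is written once, in any order, and cannot be read back.*

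**Definition 2** *A scheme is $\varepsilon$-accurate if, for every $n\times n$ PSD matrix $K$ with unit diagonal, with probability at least $2/3$,*

$$\|K-FF^\top\|_F^2\le\|K-K_k\|_F^2+\varepsilon\|K\|_F^2. \tag{1}$$

*The least $Q$ for which an $\varepsilon$-accurate $(Q,B)$-scheme exists is $Q^*(n,k,\varepsilon,B)$.*

### 2.2. Standard Facts

In (F1) and (F2), $g$ is a standard Gaussian vector; see Vershynin (2018).

**(F1)** If $f$ is $\rho$-Lipschitz, then $f(g)\le\mathbb Ef(g)+\rho\sqrt{2t}$ with probability at least $1-e^{-t}$. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+\sqrt{2t}$ of $\sqrt a$ with probability at least $1-2e^{-t}$.

**(F2)** For symmetric $Y$, we have $g^\top Yg\le\operatorname{tr}Y+O(\sqrt t\,\|Y\|_F+t\|Y\|)$ with probability at least $1-2e^{-t}$.

**(F3)** For $F,U\in\mathbb R^{n\times k}$, some orthogonal $R$ satisfies $\|F-UR\|_F^2\le\|FF^\top-UU^\top\|_*$. To see this, put $A=FF^\top$ and $A'=UU^\top$. The minimum over $R$ is $\operatorname{tr}A+\operatorname{tr}A'-2\|A^{1/2}A'^{1/2}\|_*\le\|A^{1/2}-A'^{1/2}\|_F^2$. This is at most $\|A-A'\|_*$ (Powers & Størmer, 1970).

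**(F4)** Add independent random variables with densities at most $\rho$ to the diagonal of a fixed symmetric $s\times s$ matrix. A given interval of length $\eta$ then contains two or more eigenvalues with probability $O((\rho s\eta)^2)$ (Minami, 1996; Combes et al., 2009).

## 3. A Planted Kernel Matrix: What Few Evaluations Cannot Predict

In this section, we construct a random kernel matrix whose accurate factors all reveal a hidden matrix $U$. We then show that a short computation is exponentially unlikely to predict many entries of $U$, even roughly.

### 3.1. The Planted Matrix

Let $\beta$ be a large absolute constant, and let $c_0$ be sufficiently small given $\beta$. Fix an integer $D$ and set

$$\delta=c_0/L^4,\qquad d=\lfloor\delta D\rfloor,\qquad\text{assuming}\quad 2k/\delta\le D\le n. \tag{2}$$

In particular, $d\ge\delta D/2\ge k$.

**Definition 3** *Let $\omega=(X,\Omega,G)$, where $X\in\mathbb R^{n\times D}$ has rows $x_i^\top$, $\Omega\in\mathbb R^{D\times k}$, and $G\in\mathbb R^{D\times D}$ is symmetric. Draw $\omega$ with density proportional to $e^{-\mathcal E(\omega)}$, where the energy is*

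$$\mathcal E(\omega)=\tfrac12\|X\|_F^2+\tfrac D2\|\Omega\|_F^2+\tfrac D4\|G\|_F^2.$$

*Put*

$$\Theta=3I+G+\beta\Omega\Omega^\top,\qquad U=X\Omega,\qquad m_{ij}(\omega)=x_i^\top\Theta x_j/\sqrt D.$$

*Let $W$ be independent of $\omega$ and symmetric, with zero diagonal and independent $N(0,1)$ entries above it. The planted matrix has $K_{ii}=1$ and*

$$K_{ij}=\frac{m_{ij}(\omega)+W_{ij}}{28\sqrt n}\qquad(i\ne j).$$

The two noise terms have different roles. The outer noise $W$ makes each evaluation weak, so that a point must be evaluated against many others. The inner noise $G$ cannot be averaged away, so that even a few complete columns of $K$ say little about $U$.

**Lemma 1** *With probability at least $0.99$, we have $\|W\|\le3\sqrt n$ and $\omega$ is* regular*, meaning that the following hold.*

- *(R1) $\|G\|\le3$, $\|\Omega\|\le2$ and $\|X\|\le3\sqrt n$. The singular values of $U/\sqrt n$ lie in $[0.98,1.02]$, and $\|Ur\|_1\ge0.7n$ for every unit vector $r$.*
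- *(R2) For every $J$, we have $\|X_J\|^2\le C_1(D+|J|L)$, and both $\|U_J\|^2$ and $\|X_J\Theta\Omega\|^2$ are at most $C_1(k+|J|L)$.*
- *(R3) For $1\le|J|\le2d$, the singular values of $X_J$ lie in $[\sqrt D/2,2\sqrt D]$.*

We say that $F$ *recovers* $U$ if $\|F-UR\|_F\le\sqrt{nk}/20$ for some orthogonal $R$. The *subspace distance* between two $k$-dimensional subspaces is the Euclidean norm of the sines of their principal angles.

**Lemma 2** *On the event of Lem 1, $K$ is PSD and $\lambda_k(K)\ge2\lambda_{k+1}(K)$. Moreover:*

*(a) If $F$ satisfies Eqn (1) with $\varepsilon\le k/D$, then $(28\sqrt{nD}/\beta)^{1/2}F$ recovers $U$.*

*(b) If $F$ has orthonormal columns whose span is within subspace distance $\sqrt k/100$ of the leading $k$-dimensional eigenspace of $K$, then $\sqrt n\,F$ recovers $U$.*

### 3.2. Analysis Based on Shifts

A *procedure* is a deterministic adaptive rule, with unlimited memory, that evaluates distinct off-diagonal entries of the planted matrix. The evaluated pairs form its *query graph* $E$. Degrees of points always refer to this graph.

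To show that a prediction is unlikely to be right, we move $\omega$ to a much more probable value that the procedure can hardly tell from $\omega$. This is a Gaussian change of measure, used in the spirit of the argument that stable procedures do not overfit (Dwork et al., 2015).

**Lemma 3** *Let a procedure return a label $\hat h$ from a finite set $\mathcal H$, and let $0<v\le\theta$. Suppose that each $h\in\mathcal H$ has a set $\mathcal A_h$ and a volume-preserving bijection $\Psi_h$ such that, for all $\omega\in\mathcal A_h$:*

*(a) $\mathcal E(\Psi_h\omega)\le\mathcal E(\omega)-2\theta$;*

*(b) $\sum_{ij\in E}(m_{ij}(\omega)-m_{ij}(\Psi_h\omega))^2\le v$ for every query graph $E$ with which the procedure can return $h$.*

*Then $\Pr[\omega\in\mathcal A_{\hat h}]\le e^{-\theta}+|\mathcal H|\,e^{-\theta^2/(8v)}$.*

Fix a $1/20$-net $\mathcal R$ of the orthogonal $k\times k$ matrices in the spectral norm. By comparing volumes, we can take $|\mathcal R|\le41^{k^2}$.

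**Definition 4** *An $M$-pattern is a matrix $P=P_0R^\top$, where $R\in\mathcal R$ and $P_0\in\{0,\pm1\}^{n\times k}$ has at most $M$ nonzero entries. It is a* hit *if $\langle P,U\rangle\ge M/12$.*

Setting rows of an $M$-pattern to zero gives another $M$-pattern. In the next two lemmas, $M\ge k^2+L$ is an integer and $c_1=1/4608$. The first treats rarely evaluated points, and its proof shifts $X$.

**Lemma 4** *Suppose that a procedure returns an $M$-pattern whose nonzero rows belong to points of degree at most $d$. The probability that $\omega$ is regular and the pattern is a hit is at most $2e^{-c_1M}$.*

A point of large degree could expose that shift. For such points we shift $\Omega$ instead, and we compensate so that their columns of $K$ do not change at all.

**Lemma 5** *Let $b=\min(M,d)$. There is a set $\mathcal G_M$ of regular $\omega$, of probability at least $0.98$, with the following property. Suppose that a procedure makes at most $d^2/2$ evaluations and returns*

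- *a set $J$ of $2b$ points containing every point of degree above $d^2/b$, and*
- *an $M$-pattern that vanishes outside the rows $J$.*

*Then the probability that $\omega\in\mathcal G_M$ and the pattern is a hit is at most $2e^{-c_1M}$.*

## 4. The Lower Bound for Memory-Bounded Schemes

Following Borodin & Cook (1982), we cut a run into blocks of about $d^2/2$ evaluations. A block inherits only $B$ bits from the past. By Lem 4 and Lem 5, it cannot predict more than $O(B+k^2+L)$ entries of $U$, whereas the whole run must predict about $nk$.

**Theorem 1** *Assume Eqn (2). If the output of a $(Q,B)$-scheme on the planted matrix recovers $U$ with probability at least $1/2$, then*

$$Q\ge c\,\max\Big(nd,\ \frac{nkd^2}{B+k^2+L}\Big).$$

Taking $D=\lfloor k/\varepsilon\rfloor$ gives our main result.

**Theorem 2** *If $n\ge k/\varepsilon$ and $0<\varepsilon\le c/L^4$, then for every $B$,*

$$Q^*(n,k,\varepsilon,B)\ge\frac{c}{L^9}\Big(\frac{nk}{\varepsilon}+\frac{nk^3}{\varepsilon^2(B+k^2)}\Big).$$

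Taking $D=n$ gives a statement about eigenvectors, which holds despite a large eigengap.

**Corollary 1** *Let $k\le cn/L^4$. Consider a $(Q,B)$-scheme for unit-diagonal PSD matrices with $\lambda_k\ge2\lambda_{k+1}$ and $\lambda_k>0$. Suppose that, with probability at least $2/3$, it writes $k$ orthonormal vectors whose span is within subspace distance $\sqrt k/100$ of the leading eigenspace. Then $Q\,(B+k^2)\ge ckn^3/L^9$.*

**Remark 1** *If $B$ is at most a small constant times $nk$, the proof of the second bound in Thm 1 also allows the initial state to be any function of $K$. The bound therefore covers methods that train a $B$-bit model at unlimited cost and then embed the points within $B$ bits of memory.*

## 5. The Memory-Bounded Nyström Method

In this section, we present a scheme that attains the trade-off. It has two parts.

1. We sample columns by squared length, truncate their large entries, and project $K$ onto a regularized version of their span. The two-sided projection is that of the modified Nyström method (Wang & Zhang, 2013).
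2. We solve the resulting $s\times s$ problem without forming it. As in the double Nyström method, the solution is a thin coefficient matrix. We hold only $\ell$ of its columns at a time.

---

**Algorithm 1** The Memory-Bounded Nyström Method

**Input:** Entry access to a unit-diagonal PSD matrix $K$, and parameters $k,\varepsilon,\ell$. Put $s=\lceil C_0k/\varepsilon\rceil$ and $\tau^2=s/\sqrt n$.

**Output:** A factor $F\in\mathbb R^{n\times k}$.

1. Draw uniform pairs $(i,j)$ and accept $j$ with probability $K_{ij}^2$, until $j_1,\dots,j_s$ are accepted. If this took $t_0$ draws, put $\kappa=(2sn^2/t_0)^{1/2}$.
2. Scan each sampled column $j$ to compute, by a fixed deterministic rule, a number $\nu_j\in[\|Ke_j\|,2\|Ke_j\|]$.
3. Define the following matrices without storing them. Column $a$ of $C\in\mathbb R^{n\times s}$ is $Ke_{j_a}/\nu_{j_a}$, with entries of magnitude above $\tau$ set to zero. Put $S=C^\top C+I$ and $A=\kappa^{-1}S^{-1/2}C^\top KCS^{-1/2}$.
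4. Generate the vectors $y_1,\dots,y_k$ of Lem 8 one at a time, using Lem 7 for products with $A$.
5. For each group $Y$ of at most $\ell$ consecutive vectors, store $Z\approx\sqrt\kappa\,S^{-1/2}Y$. Write the columns $CZ$ of $F$ in one pass over the points, and discard $Y$ and $Z$.

---

The first lemma shows that truncation and regularization cost little.

**Lemma 6** *With probability at least $0.9$, $\ \kappa^2\|A_k\|_F^2\ge\|K_k\|_F^2-180(k/s)\|K\|_F^2$.*

Truncation makes the entries of the small problem cheap to estimate again whenever they are needed. We use length-squared estimators of inner products, as in Tang (2019).

**Lemma 7** *Assume $n\ge k/\varepsilon$ and $\kappa\ge\|K\|_F$. Fix a constant $p$, and let $s$ be sufficiently large given $p$. For $\|x\|\le2$, both $Ax$ and $S^{-1/2}x$ can be computed to error $s^{-p}$, with failure probability $s^{-p}$, using $\sqrt n\,s^{O(1)}$ evaluations and $O(sL)$ bits.*

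Deflation would require storing earlier eigenvectors. We instead separate the eigenvalues by a random perturbation, a device used for small-space computation by Ta-Shma (2013).

**Lemma 8** *Let $A\in\mathbb R^{s\times s}$ be PSD with $\|A\|_F\le1$, where $s\ge k$ is sufficiently large. Suppose that products $Ax$ with $\|x\|\le2$ are available to error $s^{-80}$. Using $s^{O(1)}$ products and $O(s\log s)$ further bits, one can generate $y_1,\dots,y_k$ in sequence so that, with probability at least $0.99$,*

$$\Big\|A-\sum_{i\le k}y_iy_i^\top\Big\|_F\le\|A-A_k\|_F+s^{-2}.$$

**Theorem 3** *Let $0<\varepsilon\le1$, $n\ge k/\varepsilon$ and $1\le\ell\le k$. Alg 1 is an $\varepsilon$-accurate $(Q,B)$-scheme with*

$$Q=O\Big(\frac{nk^2}{\varepsilon\ell}+\sqrt n\,(k/\varepsilon)^{O(1)}\Big),\qquad B=O\Big(\frac{\ell kL}{\varepsilon}\Big).$$

Combining Thm 2 and Thm 3 gives the trade-off, which Tbl 1 compares with earlier bounds.

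**Corollary 2** *If $0<\varepsilon\le c/L^4$, $n\ge(k/\varepsilon)^{C_2}$ and $B\ge C_2(k^2+kL/\varepsilon)$, then*

$$Q^*(n,k,\varepsilon,B)=\tilde\Theta\Big(\frac{nk}{\varepsilon}+\frac{nk^3}{\varepsilon^2B}\Big).$$

The conditions on $n$ hold, for example, when $k$ and $1/\varepsilon$ are small positive powers of a large $n$.

*Table 1.* Kernel evaluations for rank-$k$ approximation of PSD matrices. The last two rows are subject to the conditions of their theorems.

| Result | Error | Memory | Kernel evaluations |
|---|---|---|---|
| Musco & Woodruff (2017) | relative | unrestricted | $\Omega(nk/\varepsilon)$ |
| Bakshi et al. (2020) | relative | unrestricted | $\tilde O(nk/\varepsilon)$ |
| Thm 2 | Eqn (1) or relative | $B$ bits | $\tilde\Omega\big(nk/\varepsilon+nk^3/(\varepsilon^2(B+k^2))\big)$ |
| Thm 3, large $n$ | Eqn (1) | $B\ge C_2kL/\varepsilon$ bits | $O\big(nk/\varepsilon+nk^3L/(\varepsilon^2B)\big)$ |

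## 6. Conclusion

We proved a trade-off between kernel evaluations and working memory that holds for all schemes in Def 1, and we gave a Nyström scheme that attains it up to logarithms in the range of Cor 2. In that range, a state of about $sk$ numbers is enough, and any substantially smaller state is paid for in evaluations.

Three questions remain open. We do not know the trade-off for $B$ below $k^2+k/\varepsilon$. Our upper bound achieves Eqn (1) but not relative error. Finally, our lower bound concerns general normalized kernels accessed through their entries, and we do not claim it for a particular kernel such as the Gaussian one.

---

# Supplementary Material

## A. Proofs for Section 3

Implied constants never depend on $c_0$. They may depend on $\beta$, except in the proof of Lem 2. By Eqn (2), a small $c_0$ makes $D$ and $n$ large and $k/D$ small.

### A.1. Proof of Lemma 1

The bounds on $G$ and $W$ are the standard norm bounds for Gaussian Wigner matrices. By (F1), with high probability $\|X\|\le3\sqrt n$ and the singular values of $\Omega$ lie in $[0.99,1.01]$. Condition on such $\Omega$ and on $G$ with $\|G\|\le 3$.

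Each of $X\Omega$ and $X\Theta\Omega$ is distributed as an $n\times k$ standard Gaussian matrix times a $k\times k$ matrix of norm $O(1)$. For $X\Omega$, the latter matrix has the singular values of $\Omega$, so (F1) controls the singular values of $U$. Applying (F1) with $t=4|J|L$, and summing over the at most $n^{|J|}$ sets of each size, gives (R2) and (R3).

Finally, $\mathbb E\|Ur\|_1\ge0.99\sqrt{2/\pi}\,n>0.78n$ for unit $r$. By symmetrization and contraction, the expected supremum over $r$ of the deviation from this mean is $O(\sqrt{nk})$. Markov's inequality completes (R1). All failure probabilities tend to zero with $c_0$. ∎

### A.2. Proof of Lemma 2

Put $\sigma=28\sqrt n$ and $\lambda=n/\sqrt D\ge\sqrt n$. Since $\|G\|\le3$, we have $\Theta\succeq0$. Let $\Lambda$ be the diagonal part of $X\Theta X^\top/\sqrt D$. By (R2) and (R3),

$$\|\Lambda\|\le\big(24D+\beta C_1(k+L)\big)/\sqrt D\le25\sqrt n.$$

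Hence $\sigma K=X\Theta X^\top/\sqrt D+(\sigma I-\Lambda+W)$ is PSD.

Write $\sigma K=T+N$, where $T=\beta UU^\top/\sqrt D$. The matrix $N$ is the sum of $\sigma I-\Lambda+W$, of norm at most $56\sqrt n$, and $X(3I+G)X^\top/\sqrt D$, of rank at most $D$ and norm at most $54\lambda$. Thus

$$\|N\|\le110\lambda,\qquad\|N\|_F\le110n,\qquad\|T\|_F\le2\beta n\sqrt{k/D}\le n.$$

The $k$ nonzero eigenvalues of $T$ are at least $0.96\beta\lambda$. Weyl's inequality gives the eigengap when $\beta$ is large.

(a) Let $\Delta=\sigma FF^\top-T$, which has rank at most $2k$. Since $T$ has rank $k$ and $\varepsilon n^2\le k\lambda^2$, Eqn (1) gives $\|N-\Delta\|_F^2\le\|N\|_F^2+O(k\lambda^2)$. Therefore

$$\|\Delta\|_F^2\le2\sqrt{2k}\,\|N\|\,\|\Delta\|_F+O(k\lambda^2).$$

It follows that $\|\Delta\|_F=O(\sqrt k\lambda)$ and $\|\Delta\|_*=O(k\lambda)$. The rescaled factor $\bar F$ satisfies $\bar F\bar F^\top-UU^\top=\sqrt D\,\Delta/\beta$, whose trace norm is $O(nk/\beta)$. For large $\beta$ this is at most $nk/400$, and (F3) applies.

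(b) By the Davis–Kahan theorem, the leading eigenspace is within subspace distance $O(\sqrt k/\beta)\le\sqrt k/100$ of the span of $U$. Let $\hat U$ be the orthonormal polar factor of $U$. The triangle inequality gives an orthogonal $R$ with $\|F-\hat UR\|_F\le\sqrt2\cdot0.02\sqrt k$. By (R1), $\|\hat U-U/\sqrt n\|_F\le0.02\sqrt k$. These two bounds sum to less than $\sqrt k/20$. ∎

### A.3. Proof of Lemma 3

Let $\Pr_\omega$ denote probability over $W$ for fixed $\omega$. Fix $h$ and $\omega\in\mathcal A_h$. For the $t$-th evaluated pair $ij$, put $a_t=m_{ij}(\omega)-m_{ij}(\Psi_h\omega)$ and $w_t=W_{ij}$. Given the earlier answers, $a_t$ is determined and $w_t$ is standard Gaussian.

The log-likelihood ratio of the answers under $\omega$ and under $\Psi_h\omega$ is $\sum a_tw_t+\frac12\sum a_t^2$. The exponential martingale with parameter $\theta/(2v)$ gives

$$\Pr\nolimits_\omega\Big[\sum a_tw_t\ge\theta/2,\ \sum a_t^2\le v\Big]\le e^{-\theta^2/(8v)}.$$

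On the event $\hat h=h$, we have $\sum a_t^2\le v\le\theta$. Hence

$$\Pr\nolimits_\omega[\hat h=h]\le e^{\theta}\Pr\nolimits_{\Psi_h\omega}[\hat h=h]+e^{-\theta^2/(8v)}.$$

By (a), the density at $\omega$ is at most $e^{-2\theta}$ times the density at $\Psi_h\omega$. Integrating over $\mathcal A_h$ and changing variables gives

$$\Pr[\omega\in\mathcal A_h,\ \hat h=h]\le e^{-\theta}\Pr[\hat h=h]+e^{-\theta^2/(8v)}.$$

Summing over $h$ proves the lemma. ∎

### A.4. Preparation for Lemmas 4 and 5

Put $\theta=c_1M$. For an $M$-pattern $P$, consider the matrices $H\in\mathbb R^{n\times k}$ that vanish on the zero rows of $P$ and satisfy

$$\|H_J\|^2\le C_1(k+|J|L)\quad\text{for all }J. \tag{3}$$

They form a closed convex set containing $0$. Let $H=H(P)$ be the Euclidean projection of $P/12$ onto this set. It depends only on $P$, and $\|H\|_F^2\le M$.

If $\omega$ is regular, the set also contains the matrix $\bar U$ obtained from $U$ by setting to zero the rows where $P$ vanishes. Hence $\|\bar U-H\|_F\le\|\bar U-P/12\|_F$. If $P$ is a hit, expanding this inequality gives $2\langle H,U\rangle-\|H\|_F^2\ge M/144$, that is,

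$$\tfrac14\langle H,U\rangle-\tfrac18\|H\|_F^2\ge4\theta. \tag{4}$$

There are at most $(2nk+1)^M41^{k^2}$ patterns, and at most $n^{2M}$ sets $J$ in Lem 5. Both lemmas therefore have $e^{O(ML)}$ labels. It suffices to verify the conditions of Lem 3 with

$$v=O(\delta L^3M). \tag{5}$$

Indeed, $v$ is then $O(c_0M/L)$. For small $c_0$, this gives $v\le\theta$ and $|\mathcal H|e^{-\theta^2/(8v)}\le e^{-\theta}$.

### A.5. Proof of Lemma 4

The label is $P$, and $\mathcal A_P$ is the set of regular $\omega$ for which $P$ is a hit. Define the shear

$$\Psi_P(X,\Omega,G)=(X-H\Omega^\top/4,\ \Omega,\ G).$$

It lowers the energy by $\frac14\langle H,U\rangle-\frac1{32}\|H\Omega^\top\|_F^2$. By Eqn (4) and $\|\Omega\|\le2$, this is at least $4\theta$.

Let $h_i^\top$ be row $i$ of $H$. The decrease of $\sqrt D\,m_{ij}$ is

$$\tfrac14x_j^\top\Theta\Omega h_i+\tfrac14x_i^\top\Theta\Omega h_j-\tfrac1{16}h_j^\top\Omega^\top\Theta\Omega h_i.$$

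If $h_i\ne0$, the neighborhood $N(i)$ of $i$ in $E$ has at most $d$ points. By (R2) and Eqn (3), the sum in condition (b) is at most

$$\frac{O(1)}D\sum_i\|h_i\|^2\big(\|X_{N(i)}\Theta\Omega\|^2+\|H_{N(i)}\|^2\big)=O\Big(\frac{M(k+dL)}D\Big)=O(\delta LM).$$

This proves Eqn (5). ∎

### A.6. A Uniform Bound over Query Graphs

**Lemma 9** *Fix a symmetric $Z\in\mathbb R^{D\times D}$ and $t\ge1$. Let $X$ have at most $n$ independent standard Gaussian rows. Outside an event of probability $O(Le^{-t})$, the following holds. If $\|X_J\|^2\le C_1(D+|J|L)$ for all $J$, then every graph $E$ with at most $q$ edges and maximum degree at most $d_1$ satisfies*

$$\sum_{ij\in E}(x_i^\top Zx_j)^2=O\big(qL^3\|Z\|_F^2+tL(D+d_1L)\|Z\|^2\big).$$

*Proof.* The binary digits of the indices define $O(L)$ bipartitions, and every edge crosses one of them. Fix one bipartition, and call its sides left and right.

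Let $f_1$ be the maximum of $(\sum_iw_i\|Zx_i\|^2)^{1/2}$ over weights on the left side with $0\le w_i\le d_1$ and $\sum w_i\le q$. Its mean is at most $\sqrt q\,\mathbb E\max_i\|Zx_i\|=O(\sqrt{qL}\|Z\|_F)$. It is $\sqrt{d_1}\|Z\|$-Lipschitz. By (F1), except with probability $e^{-t}$,

$$f_1^2=O(qL\|Z\|_F^2+td_1\|Z\|^2).$$

Now condition on left rows that satisfy the assumed norm bounds. Let $f_2$ be the maximum of $(\sum_E(x_i^\top Zx_j)^2)^{1/2}$ over the permitted bipartite graphs. For $i$ on the left with $Zx_i\ne0$, the ratios $x_i^\top Zx_j/\|Zx_i\|$ are standard Gaussian, and there are at most $n^2$ of them. Hence $\mathbb Ef_2=O(\sqrt Lf_1)$.

Grouping edges by their right endpoint shows that $f_2$ is Lipschitz in the right rows. Its constant is at most $\|Z\|\max\|X_J\|$, where $J$ ranges over left sets of size at most $d_1$. By (F1), except with probability $e^{-t}$,

$$f_2^2=O\big(Lf_1^2+t(D+d_1L)\|Z\|^2\big).$$

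Summing over the bipartitions proves the lemma. ∎

### A.7. Proof of Lemma 5

Fix a label $h=(J,P)$, and let $H=H(P)$. Put $\alpha^2=bL/D\le\delta L$ and $t=C_3ML$, where $C_3$ is large. Note that $b\ge k$.

**The shift.** Choose an orthonormal basis of $\mathbb R^D$, measurably in $X_J$, whose first $2b$ vectors span the rows of $X_J$. This is possible outside a null set. Subscripts $1$ and $2$ refer to the first $2b$ coordinates and to the remaining ones. Given $X$, the change of basis preserves the laws of $\Omega$ and $G$.

The matrix $X^\top H/(4D)$ lies in the first block. Call that block $\Gamma\in\mathbb R^{2b\times k}$. The map $\Psi_h$ keeps $X$, $\Theta_{11}$, $\Theta_{21}$ and $G_{22}$ fixed, and sets

$$\Omega_1'=\Omega_1-\Gamma,\qquad\Omega_2'=\Omega_2-\beta\Theta_{21}\Gamma.$$

Passing between $(G_{11},G_{21})$ and $(\Theta_{11},\Theta_{21})$ is a shear, and so is the displayed map. Thus $\Psi_h$ is a volume-preserving bijection.

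For regular $\omega$, (R2), (R3) and Eqn (3) give

$$\|\Gamma\|_F^2\le M/D,\qquad\|\Gamma\|=O(\alpha),\qquad\|\Omega_1\|\le2\|U_J\|/\sqrt D=O(\alpha). \tag{6}$$

**The gain in energy.** The energy of $\Omega_1$ falls by

$$D\langle\Omega_1,\Gamma\rangle-\tfrac D2\|\Gamma\|_F^2=\tfrac14\langle H,U\rangle-\frac{\|X_J^\top H_J\|_F^2}{32D}.$$

If $\omega$ is regular and $P$ is a hit, this is at least $4\theta$, by (R3) and Eqn (4).

**The loss in energy.** Condition on $X$ and $\Omega_1$ satisfying Eqn (6). The $D-2b$ rows $(u,g)$ of $[\Omega_2\ \ G_{21}]$ are independent $N(0,I/D)$ vectors. With $z=g+\beta\Omega_1u$, each is mapped to

$$u'=u-\beta\Gamma^\top z,\qquad g'=z-\beta\Omega_1'u'=g+\beta\Gamma u+\beta^2\Omega_1'\Gamma^\top z.$$

This linear map $T$ is a product of three shears, so $\det T=1$. Write $T=I+T_1+T_2$, where

$$T_1(u,g)=(-\beta\Gamma^\top g,\ \beta\Gamma u),\qquad T_2(u,g)=(-\beta^2\Gamma^\top\Omega_1u,\ \beta^2\Omega_1'\Gamma^\top z).$$

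The compensation in $\Omega_2'$ was chosen to make $T_1$ antisymmetric. Consequently,

$$Y:=T^\top T-I=T_2+T_2^\top+(T_1+T_2)^\top(T_1+T_2)$$

satisfies $\|Y\|=O(\alpha^2)\le1/2$ and $\|Y\|_F=O(\alpha\|\Gamma\|_F)$. Since $\det(I+Y)=1$,

$$\operatorname{tr}Y=\operatorname{tr}Y-\ln\det(I+Y)\le\|Y\|_F^2.$$

Apply (F2) to $D-2b$ diagonal copies of $Y$. Except with probability $2e^{-t}$, the energy of $(\Omega_2,G_{21})$ rises by at most

$$O(\alpha^2M+\alpha\sqrt{tM}+\alpha^2t). \tag{7}$$

Next, $G_{11}'=G_{11}+\Delta$, where $\Delta=\beta(\Omega_1\Omega_1^\top-\Omega_1'\Omega_1'^\top)$ satisfies $D\|\Delta\|_F^2=O(\alpha^2M)$. The energy of this block rises by $\frac D2\langle G_{11},\Delta\rangle+\frac D4\|\Delta\|_F^2$. This is Gaussian with mean and variance $O(\alpha^2M)$, so it also obeys Eqn (7) except with probability $e^{-t}$.

Since $\alpha^2L\le\delta L^2\le c_0$, the two losses together are at most $2\theta$ for small $c_0$.

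**The change in the means.** The matrix $Z=\Theta'-\Theta$ vanishes outside block $22$, where it equals $\beta(\Omega_2'\Omega_2'^\top-\Omega_2\Omega_2^\top)$. Thus $m_{ij}$ is unchanged if $i\in J$ or $j\in J$. For regular $\omega$, we have $\|\Theta_{21}\|=O(1)$, and hence

$$\|Z\|_F^2=O(M/D),\qquad\|Z\|^2=O(bL/D).$$

The matrix $Z$ depends only on $(X_J,\Omega,G)$, so it is independent of the other rows of $X$. Apply Lem 9 to those rows, with $q=d^2$ and $d_1=d^2/b$. For regular $\omega$ outside an event of probability $O(Le^{-t})$, the sum in condition (b) is at most

$$\frac1D\,O\Big(d^2L^3\frac MD+ML^2\Big(D+\frac{d^2L}b\Big)\frac{bL}D\Big)=O\big((\delta^2L^3+\delta L^3+\delta^2L^4)M\big).$$

This is Eqn (5), simultaneously for all permitted query graphs.

**Conclusion.** Let $\mathcal G_M$ consist of the regular $\omega$ that avoid the exceptional events above for every label. There are $e^{O(ML)}$ labels, so a large $C_3$ gives $\Pr[\mathcal G_M]\ge0.98$. This set does not depend on the procedure. Lem 3 now applies with $\mathcal A_h=\{\omega\in\mathcal G_M:P\text{ is a hit}\}$. ∎

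## B. Proofs for Section 4

### B.1. Proof of Theorem 1

By averaging, fix the random string so that the scheme still recovers $U$ with probability at least $1/2$.

Suppose that $\omega$ is regular and $\|F-UR_0\|_F\le\sqrt{nk}/20$. By (R1),

$$\langle\operatorname{sign}F,UR_0\rangle\ge\|UR_0\|_1-2\|F-UR_0\|_1\ge0.6nk.$$

Replacing $R_0$ by its nearest point $R\in\mathcal R$ loses at most $0.1nk$. Hence, with probability at least $0.49$, $\omega$ is regular and

$$\langle(\operatorname{sign}F)R^\top,U\rangle\ge nk/2\quad\text{for some }R\in\mathcal R. \tag{8}$$

**The first bound.** Suppose that $Q\le nd/50$. At most $n/25$ points then have degree above $d$. By the Cauchy–Schwarz inequality, their rows contribute at most $nk/4$ to Eqn (8). The remaining rows form a hit with $M=nk$. By Lem 4 and a union bound over $\mathcal R$, this has probability at most $2\cdot41^{k^2}e^{-c_1nk}<0.49$, a contradiction.

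**The second bound.** Let $M=\lceil C_4(B+k^2+L)\rceil$ and $q=\lfloor d^2/2\rfloor$. If $M>nk$, the second bound follows from the first because $d\le n$. So let $M\le nk$, and suppose that $Q\le qnk/M$.

Cut the run into blocks of at most $q$ consecutive steps. Cut the entries written in each block into consecutive groups of $M$, the last of which may be smaller. There are at most $\lceil Q/q\rceil+nk/M\le3nk/M$ groups. By Eqn (8), the signs of some group, multiplied by $R^\top$, form an $M$-pattern $P$ with $\langle P,U\rangle\ge M/6$.

Now fix a block number, a starting state, a group number and $R$. These determine a procedure that simulates the block from that state and returns the corresponding pattern $P$. It ignores repeated writes, and it returns $0$ if the group does not exist. It makes at most $q$ evaluations, so at most $b=\min(M,d)$ points have degree above $d^2/b$.

Let $J$ contain these points. If $M\le d$, let $J$ also contain the at most $b$ nonzero rows of $P$. Pad $J$ to size $2b$ by a fixed rule. In both cases, every nonzero row of $P$ outside $J$ has degree at most $d$.

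If $\langle P,U\rangle\ge M/6$, then the part of $P$ in the rows $J$ or the part outside them is a hit. By Lem 4 and Lem 5,

$$\Pr[\omega\in\mathcal G_M,\ \langle P,U\rangle\ge M/6]\le4e^{-c_1M}.$$

There are at most $n^{O(1)}2^B41^{k^2}$ such procedures. For large $C_4$, the union of these events has probability at most $0.01$. The scheme therefore recovers $U$ with probability at most $0.03$, a contradiction. ∎

### B.2. Proofs of Theorem 2 and Corollary 1

For Thm 2, take $D=\lfloor k/\varepsilon\rfloor$. For Cor 1, take $D=n$. In both cases, Eqn (2) holds when $c$ is small.

By Lem 1 and Lem 2, a fixed multiple of the output recovers $U$ with probability at least $0.99\cdot2/3>1/2$. Apply Thm 1, using $d\ge c_0D/(2L^4)$ and $B+k^2+L\le2L(B+k^2)$. ∎

## C. Proofs for Section 5

Put $N=\|K\|_F^2$, so that $n\le N\le n^2$. Step 1 accepts each draw with probability $N/n^2$. The accepted indices are independent, with law $p_j=\|Ke_j\|^2/N$. Define

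$$\hat C=\begin{bmatrix}C\\ I_s\end{bmatrix},\qquad\hat K=\begin{bmatrix}K&0\\0&0\end{bmatrix},\qquad V=\hat CS^{-1/2},\qquad\Pi=VV^\top.$$

Then $V$ has orthonormal columns and $\kappa A=V^\top\hat KV$.

### C.1. Proof of Lemma 6

Let $K^{\rm big}$ consist of the entries with $|K_{ij}|>\tau\nu_j$. Each of its columns has at most $\tau^{-2}$ nonzero entries. Each row of $K$ has squared norm $(K^2)_{ii}\le\|K\|K_{ii}\le\sqrt N$. Applying the Cauchy–Schwarz inequality in each row gives

$$\|K^{\rm big}\|^2\le\sqrt N/\tau^2\le N/s.$$

For an eigenvalue $\lambda$ of $K$ with unit eigenvector $v$, define $z\in\mathbb R^s$ by $z_a=v_{j_a}\nu_{j_a}/(sp_{j_a})$. Then

$$\mathbb E\,Cz=\lambda v-K^{\rm big}v,\qquad\mathbb E\|z\|^2\le4N/s.$$

The $s$ terms of $Cz$ are independent, and the columns of $C$ have norm at most one. The total variance of $Cz$ is therefore also at most $4N/s$. Hence

$$\mathbb E\big(\|Cz-\lambda v\|^2+\|z\|^2\big)\le9N/s.$$

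Summing over the $k$ leading eigenpairs gives $\mathbb E\|(I-\Pi)\hat K_k\|_F^2\le9kN/s$. By Markov's inequality, this squared norm is at most $90kN/s$ with probability at least $0.9$.

Finally, $\kappa A\succeq V^\top\hat K_kV\succeq0$, and $V^\top\hat K_kV$ has rank at most $k$. Therefore

$$\kappa^2\|A_k\|_F^2\ge\|\Pi\hat K_k\Pi\|_F^2\ge\|K_k\|_F^2-2\|(I-\Pi)\hat K_k\|_F^2.\qquad∎$$

### C.2. Proof of Lemma 7

Let $w$ be a column of $C$. Start from $\hat w=0$ and make $u=\lceil n\tau^2\rceil=\lceil s\sqrt n\rceil$ trials. In each trial, draw $i$ uniformly, and with probability $w_i^2/\tau^2$ add $n\tau^2e_i/(uw_i)$ to $\hat w$. Direct calculation gives

$$\mathbb E\hat w=w,\qquad\mathbb E\hat w\hat w^\top\preceq ww^\top+I\preceq2I.$$

The expected number of additions is at most $2$. Except with probability $2^s/s!$, there are fewer than $s$, so $\hat w$ can be stored as a list of $O(s)$ numbers.

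Take columns $w,w'$ with independent estimates. Then $\hat w^\top w'$ is unbiased for the corresponding entry of $C^\top C$, and $\hat w^\top K\hat w'/\kappa$ is unbiased for that of $C^\top KC/\kappa$. Their second moments are at most $2$ and $4N/\kappa^2\le4$. By Chebyshev's inequality, averaging $s^{O(1)}$ copies makes both the error and the failure probability any prescribed inverse power of $s$.

Estimating entries one at a time, we can thus multiply by $S$ and by $C^\top KC/\kappa$ while storing $O(s)$ numbers. The spectrum of $S$ lies in $[1,s+1]$. The binomial series in $I-S/(s+1)$ therefore gives $S^{-1/2}x$ to the required accuracy in $O(s\log s)$ terms. This matrix is a contraction and $\|C^\top KC/\kappa\|\le s$, so errors are amplified only by $s^{O(1)}$.

We have $s=O(n)$ and $\mathbb E\|\hat w\|^2\le2n$. By Markov's inequality, all stored numbers are at most $n^{O(1)}$, within the permitted failure probability. Rounding them to multiples of a small inverse power of $n$ takes $O(L)$ bits each and stays within the permitted error. ∎

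### C.3. Proof of Lemma 8

Obtain $A'$ from $A$ by adding independent uniform variables on $[0,s^{-3}]$ to the diagonal. Store them to $O(\log s)$ bits, and count the rounding as part of the product error. The spectrum of $A'$ lies in $[0,2]$.

Put $\eta=s^{-10}$, and apply (F4) to $O(1/\eta)$ overlapping intervals of length $2\eta$. Except with probability $O(\eta s^8)\le0.01$, all eigenvalue gaps are at least $\eta$.

For $\mu\in[-1,2]$, consider the filter

$$f_\mu(x)=\big(1-(x-\mu)^2/16\big)^{1/\eta^3}.$$

On $[0,2]$, it is at least $1-\eta$ when $|x-\mu|\le\eta^2$. It is at most $e^{-1/(144\eta)}$ when $|x-\mu|\ge\eta/3$. Each of its factors is a contraction, so $f_\mu(A')e_a$ can be computed to error $\eta^4$ with $O(1)$ stored vectors.

Decrease $\mu$ from $2$ in steps of $\eta^2$. For each $\mu$, test whether the computed $f_\mu(A')e_a$ has norm at least $1/(2\sqrt s)$ for some $a$.

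- The test succeeds if an eigenvalue is within $\eta^2$ of $\mu$, because every unit vector has a coordinate of magnitude at least $1/\sqrt s$.
- If the test succeeds, exactly one eigenvalue is within $\eta/3$ of $\mu$. The normalized result $v$ is then within $\eta^3$ of a corresponding unit eigenvector.

On success, compute the Rayleigh quotient $\hat\lambda$ of $v$, which is within $O(\eta^3)$ of that eigenvalue. Output $y=\max(\hat\lambda,0)^{1/2}v$, and resume the scan at $\mu=\hat\lambda-\eta/2$. Since the gaps are at least $\eta$, the eigenvalues are found in decreasing order, with none skipped or repeated.

After $k$ outputs, $\|\sum y_iy_i^\top-A'_k\|_F=O(k\eta^3)$. Also,

$$\|A-A_k'\|_F\le\|A-A_k\|_F+2\|A-A'\|_F\le\|A-A_k\|_F+2s^{-5/2}.$$

For large $s$, the two extra errors sum to at most $s^{-2}$. ∎

### C.4. Proofs of Theorem 3 and Corollary 2

The count $t_0$ is a sum of $s$ independent geometric variables with mean $n^2/N$. By Chebyshev's inequality, it is within a factor of two of its mean except with probability $4/s$. In that case $t_0\le2sn$ and $\sqrt N\le\kappa\le2\sqrt N$, so $\|A\|_F\le1$. The scheme gives up if it exceeds its budget of steps or memory.

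Choose $p$ in Lem 7 large enough for a union bound over all calls, and then choose $C_0$ large. The bound on $t_0$ and the conclusions of Lem 6–8 then hold together with probability at least $2/3$.

Let $Y=[y_1,\dots,y_k]$, and suppose first that $F=\sqrt\kappa\,CS^{-1/2}Y$ exactly. Then $K-FF^\top$ is a submatrix of $\hat K-\kappa VYY^\top V^\top$. By the Pythagorean theorem, Lem 8 and Lem 6,

$$\begin{aligned}\|K-FF^\top\|_F^2&\le N-\kappa^2\|A\|_F^2+\kappa^2\|A-YY^\top\|_F^2\\&\le N-\kappa^2\|A_k\|_F^2+12N/s^2\\&\le\|K-K_k\|_F^2+180kN/s+12N/s^2.\end{aligned}$$

The error in $Z$ and the rounding in step 5 add at most $N/s^2$, because $\|C\|\le\sqrt s$ and $p$ is large. For large $C_0$, the total excess is at most $\varepsilon N$.

Steps 1 and 2 use $O(sn)$ evaluations. All calls to Lem 7 together use $\sqrt n\,s^{O(1)}$, and the passes use $\lceil k/\ell\rceil sn$. At any time, the scheme stores $O(\ell s)$ numbers of $O(L)$ bits. This proves Thm 3.

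For Cor 2, take the largest $\ell\le k$ that fits in $B$ bits. When $C_2$ is large, $\ell\ge1$, and the term $\sqrt n\,(k/\varepsilon)^{O(1)}$ is at most $nk/\varepsilon$. Hence $Q^*=O(nk/\varepsilon+nk^3L/(\varepsilon^2B))$. Since $B\ge k^2$, Thm 2 gives the matching lower bound. ∎
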